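# The Cost of Nondecomposability in Support Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decomposable log-linear model, a support admits a positive MLE as soon as its missing marginal configurations are covered. We study how many further cells an arbitrary hierarchical model can require, on a table without structural zeros. The answer is governed by an integer $\theta$, obtained from the generators and alphabet sizes by a thresholded junction-tree test. For a nondecomposable model with $q$ generators, one explicit set of at most $q^2\theta$ cells repairs every support with positive margins, and no set of fewer than $\theta/q$ cells does so. For fixed generators and alphabets larger than $2\lceil\log_2\theta\rceil$, a single support with positive margins can already require $\theta$ cells, up to a polylogarithmic factor. Small alphabets behave differently. In a pairwise model, fixing the alphabets on a set of variables bounds the worst-case cost exactly when that set meets every cycle. For the no-three-way interaction model with sizes $d_1\le d_2\le d_3$, the worst-case cost is $\min\{d_3,d_1d_2,2^{d_1}\}$, up to a polylogarithmic factor.

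## 1 The augmentation gap and main results

Consider $k$ variables indexed by $V$, with finite alphabets $\mathcal I_v$ of sizes $d_v\ge2$. For $D\subseteq V$, put $\mathcal I_D=\prod_{v\in D}\mathcal I_v$ and $d(D)=|\mathcal I_D|$. All cells of $\mathcal I=\mathcal I_V$ are available. Logarithms in our bounds have base two.

Let $\Delta$ be a simplicial complex with vertex set $V$. Its maximal faces, or *generators*, form a family $\mathcal C$ of size $q$. Write $\Delta|_W$ for the faces contained in $W$. For a family $K$ of faces, let $L_K$ be the space of functions $\sum_{C\in K}\varphi_C(x_C)$, and put $L=L_{\mathcal C}$. The hierarchical model consists of the positive distributions with logarithm in $L$.

A nonempty support $S\subseteq\mathcal I$ is *complete* if it projects onto $\mathcal I_C$ for every generator $C$. It is *estimable* if tables with support $S$ have a strictly positive maximum likelihood estimate (MLE). Estimable supports are complete. Let $\sigma(S)$ and $\tau(S)$ be the least numbers of added cells that make $S$ complete and estimable, respectively. The *augmentation gap* is

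$$\gamma=\max_S\bigl(\tau(S)-\sigma(S)\bigr)=\max_{S\text{ complete}}\tau(S).\tag{1}$$

The two maxima agree because a support can be completed first and repaired afterwards. A set $T$ is a *universal repair* if $S\cup T$ is estimable for every complete $S$.

A *junction tree* is a tree of sets in which the nodes containing each variable form a subtree. The *separator* of an edge is the intersection of its ends. The model is *decomposable* if $\mathcal C$ has a junction tree.

For an integer $t\ge0$, join two generators when $d(C\cap C')>t$, and call the connected components *$t$-blocks*. Write $V(K)$ for the union of a block $K$. We call the model *$t$-decomposable* if every $t$-block $K$ has a junction tree and satisfies

$$d\bigl(C\cap V(K)\bigr)\le t\qquad\text{for all }C\in\mathcal C\setminus K.\tag{2}$$

This holds whenever $t\ge\max_{C\ne C'}d(C\cap C')$. Define

$$\theta=\min\{t\ge0:\text{the model is }t\text{-decomposable}\}.$$

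Then $\theta=0$ for decomposable models and $\theta\ge2$ for all others. At most $q$ block partitions occur as $t$ varies, so $\theta$ is computable in polynomial time without listing any table.

**Theorem 1.** *Let the model be nondecomposable, and put $\ell=\lceil\log\theta\rceil$.*

1. *There is an explicit universal repair with at most $q^2\theta$ cells, and every universal repair has at least $\theta/q$ cells. In particular, every support satisfies*
$$\sigma(S)\le\tau(S)\le\sigma(S)+q^2\theta.\tag{3}$$
2. *If $d_v>2\ell$ for every $v$, then*
$$\frac{\theta}{8q(q+4k)(2\ell^2)^k}\le\gamma\le q^2\theta.\tag{4}$$

Fix a nondecomposable $\Delta$ and give every variable $n$ levels. Then $\theta=n^e$ for an integer $e$ depending only on $\Delta$, and Theorem 1 gives $\gamma=n^{e+o(1)}$ as $n\to\infty$. The exponent $e$ is smaller than the largest generator size. Hence $\tau(S)=(1+o(1))\sigma(S)$ whenever a fixed positive fraction of a largest margin is missing.

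The alphabet hypothesis in Theorem 1(2) cannot be dropped. The *pairwise model* of a graph $G$ has the edges and isolated vertices of $G$ as generators. A triangle gives the no-three-way interaction model.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *In the pairwise model of $G$, suppose that $U\subseteq V$ meets every cycle, and put $p=d(U)$. Then, whatever the other alphabets are,*
$$\gamma\le c_2\,k\,p^52^p.$$
*If $G$ has a cycle whose variables all have at least $n$ levels, then $\gamma\ge(n-1)/k$. Thus fixing the alphabets on a set bounds $\gamma$ if and only if that set meets every cycle.*
2. *For the no-three-way interaction model with $d_1\le d_2\le d_3$, put $\mu=\min\{d_3,d_1d_2,2^{d_1}\}$. Then*
$$c_1\,\mu/(\log\mu)^6\le\gamma\le c_2\,\mu(\log\mu)^5.$$

For example, every $3\times n\times n$ table with positive two-way margins can be repaired with a number of cells independent of $n$. A universal repair for these tables needs $\Omega(n)$ cells.

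Section 2 recalls the existence criterion, and Section 3 constructs the universal repair. Sections 4 and 5 give the lower bounds in Theorem 1. Sections 6 and 7 prove Theorem 2. Section 8 shows that $\theta$ also controls the number of negative entries needed to glue consistent margins.

### Relation to earlier work

Ferudun [1] introduced minimum support augmentation for chordal graphical models, where $\tau=\sigma$. That paper solves clique paths, proves hardness on a fixed branching graph, and asks about repair criteria for nonchordal models. Theorem 1 shows that its covering objective remains correct for every hierarchical model up to an additive error. Under the stated alphabet hypothesis, it also determines the order of that error up to logarithms.

Haberman's $2\times2\times2$ example [2] shows that positive margins need not give an MLE. The general existence criterion is polyhedral [3, 4]. Wang, Rauh and Massam [5] approximate the relevant face by adding or deleting interactions. These works diagnose a given table, whereas (1) measures how far a table with positive margins can be from estimability.

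Several tools are borrowed. The expansion about a reference cell is familiar from the Hammersley–Clifford theorem [6]. The ordering in Section 4 is a variant of the acyclicity search of Tarjan and Yannakakis [7]. The nonnegativity of (7) is an inequality of the running-intersection type studied by Del Pia and Khajavirad [8]. Our task there is to make many such inequalities tight simultaneously while keeping every margin positive.

Section 6 is related to the box-covering theorem of Bárány and Lehel [9]. It follows the route through fractional domination and $\varepsilon$-nets used in [10, 11], and sorting vertices by their popular colors also appears in [11].

Consistent nonnegative margins always glue exactly in the decomposable case, by Vorob'ev's theorem [12]. Signed gluings always exist [13]. Section 8 counts the negative entries they require.

## 2 Obstructions and reference cells

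An *obstruction* for $S$ is a nonzero $f\in L$ with $f\ge0$ and $f|_S=0$.

**Proposition 3 (Classical criteria).** *A support is estimable if and only if it has no obstruction. If a family $K$ of faces has a junction tree, then no obstruction for a complete support lies in $L_K$.*

*Proof.* The MLE exists exactly when the observed margins lie in the relative interior of the marginal cone [3, Corollary 2]. This fails exactly when some linear functional vanishes at those margins and is nonnegative, but not identically zero, on the cone. Its values on single cells form an obstruction, and every obstruction arises in this way.

Let $0\le f\in L_K$, and let $C$ be a leaf with separator $Y$. Put $f'=\min_{x_{C\setminus Y}}f$. Then $f-f'$ is a nonnegative function of $x_C$, and $0\le f'\in L_{K\setminus\{C\}}$. By induction, $f$ is a sum of nonnegative functions of single faces. If $f$ vanishes on a complete support, each summand is zero. $\square$

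Fix a reference cell $o$. Let $x^D$ agree with $x$ on $D$ and with $o$ elsewhere. Define

$$(P_Df)(x)=f(x^D),\qquad f_D=\sum_{E\subseteq D}(-1)^{|D\setminus E|}P_Ef.$$

The function $f_D$ depends only on $x_D$, and Möbius inversion gives

$$P_Wf=\sum_{D\subseteq W}f_D.\tag{5}$$

If $f$ does not depend on some variable of $D$, the terms of $f_D$ cancel in pairs. Hence $f_D=0$ for $f\in L$ and $D\notin\Delta$.

## 3 A universal repair

For a $t$-decomposable model, put

$$T_t=\bigl\{x^{C\cap V(K)}:\ x\in\mathcal I,\ K\text{ a }t\text{-block},\ C\in\mathcal C\setminus K\bigr\}.\tag{6}$$

By (2), $|T_t|\le q^2t$.

**Lemma 4 (Splitting).** *If $f\in L$ vanishes on $T_t$, then $P_{V(K)}f\in L_K$ for each $t$-block $K$, and $f=\sum_KP_{V(K)}f$.*

*Proof.* Suppose $D\subseteq C\cap V(K)$ with $C\notin K$. Every cell $x^E$ with $E\subseteq D$ belongs to $T_t$, so $f_D=0$.

Consequently, if $f_D\ne0$ and $D\subseteq V(K)$, every generator containing $D$ belongs to $K$. At least one generator contains $D$. Thus $D$ lies in $V(K)$ for exactly one block $K$, and $f_D\in L_K$ for that block. Both assertions follow from (5). $\square$

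*Proof of the upper bounds in Theorem 1.* Let $S$ be complete, and let $0\le f\in L$ vanish on $S\cup T_t$. Each $P_{V(K)}f$ is nonnegative, since its values are values of $f$. These functions sum to $f$, so each vanishes on $S$. By Proposition 3 they are all zero. Thus $T_t$ is a universal repair. Take $t=\theta$ and apply (1). $\square$

For a pairwise model, one may take $t=\max_vd_v$. All cells of $T_t$ then differ from $o$ in at most one variable. On every graph, therefore,

$$\tau(S)\le\sigma(S)+1+\sum_v(d_v-1).$$

## 4 Frames in a nondecomposable model

A *frame* consists of a set $W\subseteq V$, a maximal face $R$ of $\Delta|_W$, and a junction tree $\Gamma$ of pairwise incomparable faces with union $W$, subject to three conditions.

- **(F1)** No node of $\Gamma$ contains $R$.
- **(F2)** Every face of $\Delta|_W$ that contains a separator of $\Gamma$ lies in a node.
- **(F3)** Every variable of $W\setminus R$ lies in a separator.

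A frame has at least two nodes, and $R$ contains no separator. Let $\mathcal D$ consist of $R$ and the separators. The *weight* of the frame is $\min_{D\in\mathcal D}d(D)$.

For example, a chordless cycle in a pairwise model gives a frame. One edge is $R$, and the remaining edges form the path $\Gamma$.

**Lemma 5.** *Every nondecomposable model has a frame of weight at least $\theta$ with at most $q$ nodes.*

*Proof.* Call $D$ *heavy* if $d(D)\ge\theta$. Some $(\theta-1)$-block $K_0$ fails the requirements for $(\theta-1)$-decomposability. Start with $C_1\in K_0$. Given $C_1,\dots,C_j$ with union $V_j$, call stage $j$ *clean* if every heavy face inside $V_j$ lies in one of $C_1,\dots,C_j$. Stage 1 is clean.

Suppose stage $j$ is clean and some unchosen generator has a heavy intersection with $V_j$. Choose $C_{j+1}$ so that this intersection is heavy and is maximal under inclusion among those of unchosen generators. The intersection lies in an earlier $C_i$, which we make the parent of $C_{j+1}$. This builds a junction tree with heavy separators.

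If the process stopped at a clean stage, the chosen generators would be exactly $K_0$, would have a junction tree, and would satisfy (2) with $t=\theta-1$. Hence it reaches a first stage $h$ that is not clean.

For a separator $Y$ of this tree, consider all generators of $\Delta$ containing $Y$. Link two of them if their intersection strictly contains $Y$. We claim that the chosen generators in one connected class $\Lambda$ lie on the same side of every tree edge with separator $Y$.

To see this, let $C_j$ be a chosen member of $\Lambda$ other than the first. Just before step $j$, the class had both chosen and unchosen members. Some unchosen generator therefore met $V_{j-1}$ in a proper superset of $Y$. Since $C_j\cap V_{j-1}$ contains $Y$ and is maximal, it also strictly contains $Y$. So the parent of $C_j$ belongs to $\Lambda$, and their separator is not $Y$. Induction proves the claim.

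Call a face inside $V_h$ *stray* if it lies in no chosen generator. A heavy stray face exists, and every such face meets $C_h\setminus V_{h-1}$. Choose a minimal subtree $\Gamma$ that contains $C_h$ and whose union $W$ contains a heavy stray face.

Suppose a stray face $F\subseteq W$ contains the separator $Y$ of an edge of $\Gamma$. Then $F$ is heavy and contains some $v\in C_h\setminus V_{h-1}$. Let $W'$ be the union of the nodes of $\Gamma$ on the same side of this edge as $C_h$. By minimality, the heavy face $Y\cup\{v\}\subseteq W'$ is not stray. The only chosen generator containing $v$ is $C_h$, so $Y\subseteq C_h$.

Minimality also gives a variable $w\in F\setminus W'$. It lies in $V_{h-1}\setminus Y$. The face $F\cap V_{h-1}$ contains $Y$, so it is heavy and lies in some $C_i$ with $i<h$. Since $w\notin Y$ occurs on the far side of the edge, it occurs only there. Hence $C_i$ is on the far side. But a generator containing $F$ shares $Y\cup\{v\}$ with $C_h$ and $Y\cup\{w\}$ with $C_i$. This contradicts the claim.

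Thus a face in $W$ containing a separator of $\Gamma$ lies in a chosen generator. It then lies in the node of $\Gamma$ nearest to that generator, which proves (F2). Let $R$ be a maximal face of $\Delta|_W$ containing a heavy stray face. Then $R$ is heavy and (F1) holds.

Finally, a variable of $W\setminus R$ that lies in no separator belongs to a single node. Delete it from that node and from $W$. If the node becomes a subset of another, it is a subset of a neighbor, and we contract that edge. The remaining separators, the maximality of $R$, and (F1) and (F2) are unaffected. Repeating this operation gives (F3). $\square$

## 5 Packing obstructions

Fix a frame with $h$ nodes. A *box* $Q$ is a choice of nonempty sets $Q_v\subseteq\mathcal I_v\setminus\{o_v\}$ for $v\in W$. Put $Q_D=\prod_{v\in D}Q_v$, and let $z_D(x)$ be the indicator of $x_D\in Q_D$. Define

$$f_Q=z_R+\sum_{Y\text{ separator}}z_Y-\sum_{C\text{ node}}z_C\ \in L,\tag{7}$$

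with one separator term for each edge of $\Gamma$.

This function is nonnegative. If $x_W\in Q_W$, its value is $1+(h-1)-h=0$. Otherwise, root $\Gamma$ at a node with $z_C(x)=0$, and bound the indicator of every other node by that of its parent separator. The same argument shows that

$$f_Q(x)>0\ \Longrightarrow\ x_D\in Q_D\text{ for some }D\in\mathcal D.\tag{8}$$

Also $f_Q\ne0$. Indeed $f_Q(x^R)=1$ when $x_R\in Q_R$, because $R$ contains no separator and no node.

Call boxes $Q^1,\dots,Q^m$ *separated* if they satisfy two conditions.

- **(B1)** For each $D\in\mathcal D$, the sets $Q^s_D$ are pairwise disjoint.
- **(B2)** For each $s$, each $v\in R$ and each $y\in\mathcal I_{R\setminus\{v\}}$, some $a\in Q^s_v$ satisfies $(y,a)\notin Q^{s'}_R$ for all $s'\ne s$.

Condition (B1) extends to the nodes, since each contains a separator. Taking $y\in Q^{s'}_{R\setminus\{v\}}$ in (B2) shows that

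$$Q^s_v\not\subseteq Q^{s'}_v\qquad(v\in R,\ s\ne s').\tag{9}$$

**Lemma 6 (Simultaneous extension).** *For separated boxes $Q^1,\dots,Q^m$, the common zero set $S$ of the functions $f_{Q^s}$ is complete, and $\tau(S)\ge m/h$.*

*Proof.* The functions depend only on $x_W$. It suffices to extend each configuration $u$ of each maximal face $F$ of $\Delta|_W$ to a common zero.

If $u\in Q^s_F$ for some $s$, extend $u$ inside $Q^s_W$. Then $f_{Q^s}=0$, and every term of every other function vanishes by (B1). Assume from now on that $u$ lies in no $Q^s_F$.

If $F$ is not a node, it contains no separator by (F2). Extend $u$ by $o$. All separator and node terms vanish. The terms for $R$ vanish too, since either $R=F$ or $R$ has a variable outside $F$.

Now let $F$ be a node. Whenever an edge not incident with $F$ has its separator inside $F$, replace it by an edge from $F$ to its end farther from $F$. This preserves the junction property and the list of separators, and increases the degree of $F$. Repeat until no such edge remains.

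For the $i$th branch at $F$, let $N_i$ be its separator with $F$, and let $H_i$ be its set of variables outside $F$. The sets $H_i$ partition $W\setminus F$. Each node and each internal separator of branch $i$ lies in $N_i\cup H_i$ and meets $H_i$. The branch contains a leaf of the tree, and this leaf has a variable in no separator. By (F3), $H_i\cap R\ne\emptyset$.

If $u_{N_i}\in Q^s_{N_i}$ for some $s$, that index is unique. We then give the branch the label $s_i=s$ and choose $x_{H_i}$ in $Q^{s_i}_{H_i}$. On an unlabeled branch, put $x_{H_i}=o_{H_i}$.

Counting $N_i$, each branch has equally many separators and nodes. Their indicators are all one for the box $Q^{s_i}$ and all zero for the other boxes. On an unlabeled branch they are all zero. The branch terms of (7) therefore cancel, and the term for $F$ is zero. Thus $f_{Q^s}(x)$ is the indicator of $x_R\in Q^s_R$, for every $s$.

It remains to keep $x_R$ outside all the sets $Q^s_R$. If some branch is unlabeled, $x_R$ has a reference coordinate and we are done. Otherwise fix $v\in H_1\cap R$. We first choose the other coordinates so that $x_{R\setminus\{v\}}\notin Q^{s_1}_{R\setminus\{v\}}$.

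If some $s_i\ne s_1$, use (9) at a variable of $H_i\cap R$. If all labels equal $s_1$, take $w\in F$ with $u_w\notin Q^{s_1}_w$. This variable lies in no $N_i$, hence in no separator, so $w\in R$ and any choice works. Finally choose $x_v\in Q^{s_1}_v$ by (B2) to avoid all the other boxes. This proves completeness.

Each $f_{Q^s}$ is an obstruction for $S$, so a repair must contain a cell where it is positive. By (8) and (B1), one cell serves at most $|\mathcal D|\le h$ indices. $\square$

*Proof of the lower bound in Theorem 1(1).* Take the frame of Lemma 5 and one box consisting of singletons. By Lemma 6, the zero set of $f_Q$ is complete. By (8), $f_Q$ is positive on at most a fraction $q/\theta$ of the cells.

Permute each alphabet independently and uniformly at random. A universal repair $T$ must meet the positive set of every resulting function. The expected size of this intersection is at most $|T|q/\theta$. Hence $|T|\ge\theta/q$. $\square$

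**Lemma 7.** *Let $2\le t\le\theta$ and $\ell=\lceil\log t\rceil$. If $d_v>2\ell$ for every $v$, then*

$$\gamma\ge\frac{t}{8q(q+4k)(2\ell^2)^k}.$$

*Proof.* Use the frame of Lemma 5. In $\mathcal I_v\setminus\{o_v\}$, select $\ell$ disjoint groups of size

$$n_v=\lfloor(d_v-1)/\ell\rfloor\ge\max\{2,\ d_v/(2\ell)\}.$$

Write $n(D)=\prod_{v\in D}n_v$, and set

$$M=\left\lfloor\frac{t}{2(q+4k)(2\ell^2)^k}\right\rfloor,\qquad\rho=\frac{M(2\ell^2)^k}{t}.$$

For $D\in\mathcal D$ we have $n(D)\ge t/(2\ell)^k$, so $M\ell^k/n(D)\le\rho$.

Generate $M$ boxes. Each $Q^s_v$ takes one uniform symbol from each group, and all choices are independent. For $v\in R$ and $y\in\mathcal I_{R\setminus\{v\}}$, put

$$J(v,y)=\{s:y\in Q^s_{R\setminus\{v\}}\}.$$

Call $(v,y)$ *crowded* if $|J(v,y)|>n_v/2$. Discard an index $s$ in any of the following events, all evaluated on the original family.

1. *Some $Q^s_D$ with $D\in\mathcal D$ meets another $Q^{s'}_D$.* For fixed $D$ and $s'$, the probability is at most $\prod_{v\in D}\ell/n_v$. The total is at most $q\rho$.

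2. *The index $s$ belongs to $J(v,y)$ for a crowded pair.* Given $Q^s$, at most $k\ell^k$ pairs have $s\in J(v,y)$. Every other index belongs to such a set with probability $1/n(R\setminus\{v\})$. Crowding requires at least $\lfloor n_v/2\rfloor\ge n_v/3$ other indices. Markov's inequality bounds the total probability by $3k\ell^kM/n(R)\le3k\rho$.

3. *For an uncrowded pair, $Q^s_v$ is covered by the sets $Q^{s'}_v$ with $s'\in J(v,y)\setminus\{s\}$.* Fix $v$ and condition on everything except $Q^s_v$. This determines the sets $J(v,y)$, of which at most $M\ell^k$ are nonempty. For an uncrowded pair, the covering sets occupy at most half of each group. They cover $Q^s_v$ with probability at most $2^{-\ell}\le1/t$. Summing over $v$ and $y$ gives at most $k\rho$.

Since $(q+4k)\rho\le1/2$, some outcome retains at least $M/2$ boxes. They satisfy (B1) by the first rule. They satisfy (B2) at uncrowded pairs by the third rule, and at crowded pairs because all of $J(v,y)$ was discarded.

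A single box is always separated, and $\max\{1,\lfloor x\rfloor/2\}\ge x/4$. We therefore obtain at least $t/\bigl(8(q+4k)(2\ell^2)^k\bigr)$ separated boxes. Apply Lemma 6 with $h\le q$. $\square$

*Proof of Theorem 1(2).* Take $t=\theta$ in Lemma 7. The upper bound was proved in Section 3. $\square$

## 6 Pairwise models with small alphabets

The repair (6) does not look at the support. When a small set of variables meets every cycle, choosing cells according to the support can be much cheaper.

We use the $\varepsilon$-net theorem of Haussler and Welzl in the following form [14, Section 10.2]. Given a probability measure on a finite set, a set system of VC-dimension at most $p$, and $0<\varepsilon\le1/2$, some set of $O\bigl((p/\varepsilon)\log(1/\varepsilon)\bigr)$ points meets every member of measure at least $\varepsilon$.

**Lemma 8.** *Let $A,B,C$ be finite nonempty sets with $|A|=p$. Consider nonnegative functions*

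$$g(a,b,c)=X_b(a)+Y_c(a)+\varphi(b,c).\tag{10}$$

*Let $Z$ be the zero set of one such function, and suppose that $Z$ projects onto $B\times C$. There is a set $T$ of $O(p^52^p)$ triples with this property: whenever a nonnegative function (10) vanishes on $Z\cup T$, its term $\varphi$ is the sum of a function of $b$ and a function of $c$.*

*Proof.* Put $N_a(b)=\{c:(a,b,c)\in Z\}$ and $N_a(c)=\{b:(a,b,c)\in Z\}$. For a probability distribution $\lambda$ on $B\times C$ with marginals $\lambda_B,\lambda_C$, define

$$F_\lambda(b,c)=\max_{a\in A}\ \min\{\lambda_C(N_a(b)),\ \lambda_B(N_a(c))\}.$$

We first find $\lambda$ for which $F_\lambda\ge\varepsilon$ everywhere, where $\varepsilon=2^{-p}/(2p)$.

Let $\bar F$ be the $\lambda$-mean of $F_\lambda$, and put $e=\max\{0,\bar F-F_\lambda\}$. As in Nash's argument [15], the continuous map $\lambda\mapsto(\lambda+e)/(1+\sum e)$ has a fixed point by Brouwer's theorem. There $e=(\sum e)\lambda$. If $\sum e>0$, then $F_\lambda<\bar F$ throughout the support of $\lambda$, which is impossible. So $F_\lambda\ge\bar F$ everywhere, with equality on the support.

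Suppose $\bar F<\varepsilon$. Define

$$\Pi(b)=\{a:\lambda_C(N_a(b))\ge\varepsilon\},\qquad\Pi(c)=\{a:\lambda_B(N_a(c))\ge\varepsilon\}.$$

These sets are disjoint for each $(b,c)$ in the support. Draw $(b,c)$ and $(b',c')$ independently from $\lambda$. By Cauchy–Schwarz, $\Pi(b)=\Pi(b')$ with probability at least $2^{-p}$. In that event $\Pi(b)\cap\Pi(c')=\emptyset$.

Some $a$ has $(a,b,c')\in Z$. In the event just described, either $c'\in N_a(b)$ for some $a\notin\Pi(b)$, or $b\in N_a(c')$ for some $a\notin\Pi(c')$. Since $b$ and $c'$ are independent, each alternative has probability less than $p\varepsilon$. This gives the contradiction $2^{-p}<2p\varepsilon$. Hence $F_\lambda\ge\varepsilon$ everywhere.

Let $X^0,Y^0$ be the terms of the function defining $Z$. That function has minimum zero over $a$ for every $(b,c)$. Therefore

$$c\in N_a(b)\iff Y^0_c(a)-Y^0_c(j)\le X^0_b(j)-X^0_b(a)\quad\text{for all }j\in A.$$

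For fixed $a$, the sets $N_a(b)$ are preimages of lower orthants in $\mathbb R^p$, so they have VC-dimension at most $p$. The same holds for the sets $N_a(c)$.

Take $\varepsilon$-nets for each $a$ and form their unions $B_0\subseteq B$ and $C_0\subseteq C$. Both have size $O(p^42^p)$. For every $(b,c)$ there are now $a\in A$, $b'\in B_0$ and $c'\in C_0$ with

$$(a,b,c')\in Z,\qquad(a,b',c)\in Z.\tag{11}$$

Choose $b_0\in B_0$ and $c_0\in C_0$, and put

$$T=A\times\bigl((B_0\times\{c_0\})\cup(\{b_0\}\times C_0)\bigr).$$

Let $g\ge0$ vanish on $Z\cup T$. Subtract $X_{b_0}$ from every $X_b$ and add it to every $Y_c$. Then move the minimum of each $X_b$ and each $Y_c$ into $\varphi$. This changes $\varphi$ only by a function of $b$ plus a function of $c$. Now $X_{b_0}=0$, and all the $X_b$ and $Y_c$ have minimum zero.

Vanishing on $T$ makes $Y_{c'}$ constant, hence zero, for $c'\in C_0$. It then gives $X_{b'}=0$ for $b'\in B_0$. Since $g\ge0$, the element $a$ in (11) minimizes both $X_b$ and $Y_c$. Thus $\varphi(b,c)=g(a,b,c)\ge0$. A triple of $Z$ above $(b,c)$ gives $\varphi(b,c)\le0$. The normalized $\varphi$ is therefore zero. $\square$

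*Proof of Theorem 2(1).* Let $S$ be complete. Among the nonnegative functions in $L$ that vanish on $S$, choose $f^0$ with maximal support. Every such function vanishes wherever $f^0$ does, since otherwise adding it to $f^0$ would enlarge the support.

Let $uv$ be an edge of the forest $G-U$. For $0\le f\in L$, put

$$\tilde f(a,b,c)=\min\{f(x):x_U=a,\ x_u=b,\ x_v=c\}.$$

The vertices of $G-U$ split into two parts joined only by $uv$. The minimization separates over these parts. So $\tilde f$ has the form (10), and its term $\varphi$ is the $uv$ term of $f$.

The zero set of $\tilde f^0$ projects onto $\mathcal I_u\times\mathcal I_v$, because $S$ is complete. Apply Lemma 8 to this zero set and extend the resulting triples arbitrarily to cells. Do this for every edge of $G-U$, and add the $p$ cells $x^U$. The total is $O(kp^52^p)$.

Let $0\le f\in L$ vanish on $S$ and on these cells. Lemma 8 gives $f_{\{u,v\}}=0$ for every edge of $G-U$. The last $p$ cells give $f_D=0$ for $D\subseteq U$. Each remaining term involves exactly one variable outside $U$, so (5) gives

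$$f=\sum_{v\notin U}P_{U\cup\{v\}}f.$$

Each summand is nonnegative and vanishes on $S$. It belongs to the model of a star centered at $v$, or of $v$ alone. Proposition 3 shows that it is zero. This proves the upper bound.

If a cycle has at least $n$ levels at every variable, its vertex set contains a chordless cycle. Use the frame of that cycle, and number $n-1$ nonreference levels at each of its variables. The boxes $Q^s_v=\{s\}$, for $1\le s<n$, are separated. Lemma 6 gives $\gamma\ge(n-1)/k$. $\square$

## 7 Three-way tables

*Proof of Theorem 2(2).* For $t<d_2$, the three generators form one block without a junction tree. For $d_2\le t<d_3$, the blocks are $\{13,23\}$ and $\{12\}$, and (2) holds exactly when $d_1d_2\le t$. For $t\ge d_3$, all the conditions hold. Hence

$$\theta=\min\{d_3,d_1d_2\}.$$

If $\mu=\theta$, Theorem 1 gives $\gamma\le9\mu$. Otherwise $\mu=2^{d_1}$, and Theorem 2(1) with $U=\{1\}$ gives $\gamma=O(\mu(\log\mu)^5)$.

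If $d_1>2\lceil\log\mu\rceil$, the lower bound is Lemma 7 with $t=\mu$. Otherwise use the frame with nodes $12,23$ and $R=13$. Take boxes $A_s\times\{s\}\times\{s\}$, where the $A_s$ are distinct subsets of $\mathcal I_1\setminus\{o_1\}$ of size $\lceil(d_1-1)/2\rceil$.

Condition (B1) is immediate, as is (B2) at the third variable. At the first variable, (B2) follows from $A_s\not\subseteq A_{s'}$. The number of available boxes is

$$\min\left\{d_2-1,\binom{d_1-1}{\lceil(d_1-1)/2\rceil}\right\}\ge\min\left\{\frac{d_2}2,\frac{2^{d_1-1}}{d_1}\right\}\ge\frac{\mu}{2d_1}.$$

Lemma 6 gives $\gamma\ge\mu/(4d_1)\ge\mu/(8\lceil\log\mu\rceil)$. $\square$

Fix $0<\delta<1$, and take $d_2=d_3=n$ and $d_1=\lceil(1-\delta)\log n\rceil$. Then $\theta=n$, whereas $\gamma=n^{1-\delta+o(1)}$. The alphabet threshold in Theorem 1(2) is therefore asymptotically within a factor of two of the best possible one.

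## 8 Gluing with few negative entries

Nonnegative real tables $(y_C)_{C\in\mathcal C}$ are *consistent* if any two have the same margin on their common variables. A *signed gluing* is a real table on $\mathcal I$ with margins $y_C$.

**Proposition 9.** *In a nondecomposable model, every consistent family has a signed gluing whose negative entries lie in $T_\theta$, and hence number at most $q^2\theta$. For some consistent integer family, every signed gluing has at least $\theta/(2^kq^2)$ negative entries.*

*Proof.* For a face $D$, let $y_D$ be the common margin on $D$. Define $\Phi(f)=\sum_{D\in\Delta}\langle y_D,f_D\rangle$ on $L$. If $f$ depends only on a generator $C$, then (5) gives $\Phi(f)=\langle y_C,f\rangle$.

For each $\theta$-block $K$, glue its tables along a junction tree [12]. Place the resulting nonnegative table $w_K$ on the cells $x^{V(K)}$. If $f\in L$ vanishes on $T_\theta$, Lemma 4 gives

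$$\sum_K\langle w_K,f\rangle=\sum_K\Phi(P_{V(K)}f)=\Phi(f).$$

Thus $\Phi-\sum_K\langle w_K,\cdot\rangle$ is, on $L$, a linear combination of evaluations at cells of $T_\theta$. Adding its coefficients to $\sum_Kw_K$ gives the required gluing.

For the lower bound, take the frame of Lemma 5 and greedily choose singleton boxes satisfying (B1). Each choice excludes at most a fraction $2^kq/\theta$ of all singleton boxes. We obtain $m\ge\theta/(2^kq)$ boxes $Q^s$.

Consider the subtable with alphabets $Q^s_v\cup\{o_v\}$ on $W$ and reference values elsewhere. Let $w^s$ equal $1$ at the zeros of $f_{Q^s}$ in this subtable, $-1$ at one of its cells where $f_{Q^s}=1$, and $0$ at all other cells. Lemma 6, applied to one box on this subtable, shows that the margins of $w^s$ are nonnegative. Moreover $\langle w^s,f_{Q^s}\rangle=-1$, while (B1) gives $\langle w^s,f_{Q^{s'}}\rangle=0$ for $s'\ne s$.

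Let $y$ be the margins of $\sum_sw^s$. Every signed gluing $w$ of $y$ has $\langle w,f_{Q^s}\rangle=-1$ for all $s$. It therefore has a negative entry at a cell where $f_{Q^s}>0$. By (8) and (B1), one cell serves at most $q$ indices. $\square$

## 9 Remaining questions

We do not know whether the logarithmic factor in (4) is necessary. It is unnecessary for universal repairs, and for a fixed pairwise model with equal alphabets and a cycle, where Sections 3 and 6 give $\gamma=\Theta(n)$.

For general hierarchical models with some very small alphabets, the order of $\gamma$ remains open. Theorem 2 treats three-way tables up to logarithms and decides boundedness for pairwise models. Its upper bound uses a fixed point and does not supply an efficient way to choose the cells.

Inequality (3) does not make the covering number easy to compute, since $\sigma$ is NP-hard already on a fixed chordal graph [1]. Structural zeros would require a different argument, because they can forbid the cells in (6).
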